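# The Optimal Dependence on the Alphabet Size in Testing k-wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution over $\Sigma_1\times\cdots\times\Sigma_n$ is *$k$-wise independent* if any $k$ of its coordinates are mutually independent. We determine how the sample complexity of testing this property grows with the alphabet size $q$. For every fixed $k\ge2$, the least exponent $\alpha_k$ for which $\mathrm{poly}(n/\epsilon)\cdot q^{\alpha_k+o(1)}$ samples suffice is $k/2$ for $k\le4$, $7/2$ for $k=5$, and $k-4/3$ for $k\ge6$. The answer is the same for uniform marginals and for arbitrary unknown marginals. Thus the square-root saving familiar from uniformity testing survives exactly up to $k=4$. For large $k$, testing is almost as expensive as learning all the $k$-dimensional marginals. These results answer two questions of Rubinfeld and Xie, who asked for lower bounds over general domains and for a tester whose cost does not depend on the smallest marginal probability. The upper bound rests on a robust characterization in terms of three-step random walks. The lower bound is built from locally recoverable codes and secret sharing.

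## 1 Introduction

Many properties of a distribution can be tested with far fewer samples than are needed to learn it. The basic example is uniformity, which over a domain of size $m$ takes about $\sqrt m$ samples [10, 13]. Independence of $k\ge2$ variables over alphabets of size $q$ likewise takes about $q^{k/2}$ samples [1, 6]. In this work we ask whether the same saving is available for $k$-wise independence of many variables. Large alphabets are the usual setting for this notion, since the variables are often the values of a hash function.

**The testing problem.** Call a $k$-wise independent distribution *$k$-wise uniform* if each coordinate is uniform. An *$\epsilon$-tester* for either property draws independent samples from an unknown distribution $D$. With probability at least $2/3$, it must accept if $D$ has the property, and reject if $D$ is at statistical distance more than $\epsilon$ from every distribution that has it.

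The Boolean case was studied by Alon, Goldreich and Mansour [3], Alon et al. [2], and O'Donnell and Zhao [12]. Rubinfeld and Xie [15] gave the first testers over general alphabets. They use $\tilde O(n^{2k}q^{2k+2}/\epsilon^2)$ samples in the uniform case. In the non-uniform case their bound contains a factor $q^{\Theta(k^2)}$ and grows as the smallest marginal probability shrinks. They left open both the removal of this last dependence and lower bounds for general domains.

Once factors polynomial in $n/\epsilon$ are allowed, it is not hard to see that the exponent of $q$ lies between $k/2$ and $k$. The first is the cost of testing each $k$-dimensional marginal. The second is the cost of learning each one entrywise.

### 1.1 Our Results

Define
$$\alpha_k=\begin{cases}k/2,& k=2,3,4,\\ 7/2,& k=5,\\ k-4/3,& k\ge6.\end{cases}$$

**Theorem 1.1 (First Main Theorem).** *Fix $k\ge2$. Both $k$-wise uniformity over $[q]^n$ and $k$-wise independence over $\Sigma_1\times\cdots\times\Sigma_n$, where $|\Sigma_i|\le q$, have $\epsilon$-testers that use*
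$$(n/\epsilon)^{O_k(1)}\,q^{\alpha_k}\log q$$
*samples and run in time polynomial in $n$, $q$ and $1/\epsilon$. In the second case the marginals are unknown and arbitrary.*

**Theorem 1.2 (Second Main Theorem).** *Fix $k\ge5$ and $\gamma>0$. For infinitely many $q$ there are $n\le q^\gamma$ and $\epsilon\ge1/\mathrm{polylog}\,q$ such that every $\epsilon$-tester for $k$-wise uniformity over $[q]^n$ needs $q^{\alpha_k}/\mathrm{polylog}\,q$ samples. The same bound holds for $\frac{\epsilon}{n+1}$-testers for $k$-wise independence.*

For $k\le4$, the case $n=k$ already needs $\Omega(q^{k/2})$ samples at a constant distance [13, 1]. Letting $\gamma$ tend to zero gives the following.

**Corollary 1.3.** *Let $k\ge2$ and $\alpha<\alpha_k$. Neither property can be tested with $(n/\epsilon)^Cq^\alpha$ samples, for any constant $C$.*

We have not optimized the dependence on $n$ and $\epsilon$. For small alphabets the testers of [12, 15] remain preferable.

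### 1.2 Techniques

**Previous Techniques.** The testers of [2, 12, 15] certify that the low-degree Fourier coefficients are small, and their analyses repair the distribution by mixing in a correction. These certificates treat each marginal separately. Our tester also uses the way in which different marginals are tied together by the points of $D$.

**The Upper Bound.** Call a partial assignment a *cell*. To repair $D$, we delete the points that lie in overloaded cells of size $k$ and then refill what is missing. We show that refilling is possible as long as no cell of size at most $k-2$ has lost much of its mass. A cell that has lost too much is emptied and filled with uniform mass. This removes further points, so a cascade may start.

The cascade is controlled by a random walk on cells that moves through points of $D$. It suffices that three steps of this walk, from any starting cell, rarely lead to an overloaded point.

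Suppose that we have $pq^k$ samples and $p$ is slightly above $q^{-4/3}$. Three steps through the samples spread over about $q^2$ cells, and each of these holds about $pq^2$ samples. To check that these $pq^4$ points are not overloaded, we count the cases in which one of them collides on $k$ coordinates with two further samples. There are about $p^3q^4$ such triples, which explains the exponent $k-4/3$. For $k\le5$, ordinary collision counting is cheaper.

**The Lower Bound.** We plant an overload in about $q^4$ hidden cells, and arrange that removing it is expensive. Suppose that the points in a cell of size $k-2$ are split into two parts. In any $k$-wise uniform distribution, the second part determines the pairwise marginals of the first. If the first part is sparse and random, these marginals determine it completely. So the second part *forces* the first.

Many different parts can force the same points. We therefore obtain a tree of constant depth whose leaves have large total mass and together force the overload at the root. Secret sharing ensures that an isolated sample from below the root says nothing about it. At the root, the yes and no instances agree on all second-order statistics but one. That one is hidden among the collisions in the unplanted cells.

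### 1.3 Other Related Research

Bounds on the distance to $k$-wise independence with non-uniform marginals have recently been used to refute random constraint satisfaction problems, by Chan, d'Orsi and Xu [5] and by Arvanitakis et al. [4]. Gladkov, Kolesnikov and Zimin [8] study measures with prescribed $k$-dimensional marginals. They show that consistent marginals with nearly constant densities can be realized, and the last step of Lemma 3.1 is a variant of this fact.

We borrow several standard tools. Collision statistics go back to Goldreich and Ron [10]. Refining an alphabet to make its marginals uniform is discussed in [15] and is the basis of Goldreich's reduction [9]. The lower bound uses the code of Tamo and Barg [16], moment matching as in [14], and XOR sharing against a probing observer as in [11].

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 prove Theorem 1.1 in the uniform and non-uniform cases. Section 5 proves Theorem 1.2.

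## 2 Preliminaries

Throughout, $n\ge k$, $\mu$ is the uniform distribution on $[q]^n$, and $\Delta$ is statistical distance. A *cell* $x_A$ is an assignment to a set $A\subseteq[n]$, and its *size* is $|A|$. A cell of size $j$ is also called a $j$-cell. The *density* of a signed measure $\nu$ on a cell is
$$\nu_A(x_A)=q^{|A|}\,\nu\{y:y_A=x_A\}.$$
The density on a cell is the average of the densities on its extensions to any larger set. A distribution is $k$-wise uniform exactly when every $k$-cell has density 1.

Put $N=(2n+1)^k$. The low-degree part of the Efron–Stein decomposition [7] of $\nu$ is
$$\nu^{\le k}(x)=\sum_{|S|\le k}\ \sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\nu_A(x_A).\tag{1}$$
The signed measure $\nu^{\le k}\mu$ has the same density as $\nu$ on every cell of size at most $k$. The sum has at most $N$ terms. Each $A$ of size $k$ occurs once, with a plus sign.

We use the Chernoff–Hoeffding bounds freely, including the following form.

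**Fact 2.1.** *If $X$ is a sum of independent variables in $[0,b]$, then $\Pr[X>2\mathbf EX+3b\ell]\le e^{-\ell}$.*

## 3 Uniform k-wise Independence

Fix $0<\epsilon\le1$ and set
$$\theta=\frac{\epsilon}{4N},\qquad\delta=\frac{(\theta/2)^{k+2}}{N},\qquad\zeta=\frac{\delta}{11N}.$$

### 3.1 Completing a Measure

Suppose that some nonempty cells of size at most $k-2$ are declared *dead*. A cell or point is *live* if none of its restrictions, including itself, is dead.

**Lemma 3.1.** *Let $\nu\ge0$ be supported on live points and have density at most $1+\delta$ on every $k$-cell. Suppose that every live cell $x_T$ with $|T|\le k-2$ satisfies:*

*(a) $\nu_T(x_T)\ge1-\delta$;*

*(b) for every $U\supsetneq T$, at most a $\delta$ fraction of the extensions of $x_T$ to $U$ are dead.*

*Then some $k$-wise uniform distribution $D'$ satisfies $D'\ge(1-\epsilon/2)\nu$.*

*Proof.* Let $\nu'=\nu/(1+\delta)$. For a cell of size at most $k$, let $d(x_A)=1-\nu'_A(x_A)\in[0,1]$. Then $d\le2\delta$ on live cells of size at most $k-2$.

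Call a $(k-1)$-cell *heavy* if it is live and has $d\ge\theta$. Let $R\subsetneq A$ with $|A|=k-1$. By Markov's inequality,
$$\text{at most a }2\delta/\theta\text{ fraction of the extensions of any }x_R\text{ to }A\text{ are heavy.}\tag{2}$$

For a heavy $x_A$ and $j\notin A$, let $g_j(x_j)=d(x_A,x_j)$ if this $k$-cell is live and $x_A$ is its only heavy restriction. Otherwise let $g_j(x_j)=0$. By (b) and (2),
$$\mathbf Eg_j\ge d(x_A)-2^k\delta-2k\delta/\theta\ge d(x_A)-\theta/2\ge\theta/2.$$
Define the *star* of $x_A$ to be the measure
$$y\mapsto\mathbf 1[y_A=x_A]\,\big(d(x_A)-\theta/2\big)\prod_{j\notin A}\frac{g_j(y_j)}{\mathbf Eg_j}\cdot\mu(y).$$
Let $\sigma$ be the sum of $\nu'$, all the stars, and the restriction of $\mu$ to the points that are not live.

We bound the density of $\sigma$ on a $k$-cell $x_S$.

- The stars with $A\subset S$ contribute at most $d(x_S)$ in total, and nothing if $x_S$ is not live.
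- By (2), the other stars contribute at most $N(2\delta/\theta)(2/\theta)^k=\theta/2$.
- The restriction of $\mu$ contributes 1 if $x_S$ is not live, and in that case $\nu'$ contributes nothing. If $x_S$ is live, it contributes at most $N\delta\le\theta/2$, by (b).

Hence $\sigma_S\le1+\theta$.

Every $(k-1)$-cell has $\sigma$-density at least $1-\theta$. This is supplied by $\mu$ if the cell is not live, by its star if it is heavy, and by $\nu'$ otherwise.

Thus $\xi=\mu-\sigma$ has density at least $-\theta$ on $k$-cells, and density in $[-\theta,\theta]$ on smaller cells. By (1), $\xi^{\le k}+N\theta\ge0$. The distribution
$$D'=\frac{\sigma+(\xi^{\le k}+N\theta)\mu}{1+N\theta}$$
is $k$-wise uniform and dominates $(1-\epsilon/2)\nu$. □

### 3.2 A Robust Characterization

Call a point $y$ *overloaded* if $D_S(y_S)>1+\zeta$ for some $k$-set $S$. Let $\bar D$ be the restriction of $D$ to the other points. Its density on every cell of size at most $k$ is at most $1+\zeta$. For $|T|\le k-2$, put
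$$\mathrm{ov}(x_T)=D_T(x_T)-\bar D_T(x_T).$$

A step $T\to U$ between sets of size at most $k-2$ is *admissible* if $T\subsetneq U$ or $|U\setminus T|\ge2$. For a function $f$ on cells of size at most $k-2$, define
$$(Wf)(x_T)=\sum_{U:\ T\to U\text{ admissible}}q^{|T|}\sum_{y:\ y_T=x_T}\bar D(y)f(y_U).$$

**Theorem 3.2.** *Suppose that*

*(i) $|D_T(x_T)-1|\le\zeta$ on every cell of size at most $k-2$,*

*(ii) $\mathrm{ov}(\emptyset)\le\zeta^4$, and*

*(iii) $W^3\mathrm{ov}\le\zeta^4$ everywhere.*

*Then $D$ is $\epsilon$-close to a $k$-wise uniform distribution.*

*Proof.* Let $\Psi=\zeta^{-1}\mathrm{ov}+\zeta^{-2}W\mathrm{ov}+\zeta^{-3}W^2\mathrm{ov}$, and declare a cell dead if $\Psi>1$ on it.

The average of $\mathrm{ov}$ over the cells on any fixed set is $\mathrm{ov}(\emptyset)$. Each application of $W$ multiplies the largest such average by at most $2N$. So $\Psi(\emptyset)\le12N^2\zeta\le1$, and the empty cell is not dead. On every cell that is not dead,
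$$\mathrm{ov}+W\mathbf 1_{\rm dead}\le\mathrm{ov}+W\Psi=\zeta\Psi+\zeta^{-3}W^3\mathrm{ov}\le2\zeta.\tag{3}$$

Let $\nu$ be the restriction of $\bar D$ to live points. We verify the hypotheses of Lemma 3.1 at a live cell $x_T$.

For (b), let $U\supsetneq T$ have size at most $k-2$. By (i) and (3), the extensions of $x_T$ to $U$ that are not dead contribute at least $1-3\zeta$ to $\bar D_T(x_T)$. Each has $\bar D$-density at most $1+\zeta$. So at most a $4\zeta$ fraction of the extensions are dead.

For (a), consider the density that $x_T$ loses in passing from $D$ to $\nu$. By (3), overloaded points and dead cells on admissible sets account for at most $2\zeta$. Any other set $U\not\subseteq T$ has the form $R\cup\{j\}$ with $R\subset T$. By the previous paragraph, $(x_R,x_j)$ is dead for at most a $4\zeta$ fraction of the values $x_j$. Since $\bar D_{T\cup\{j\}}\le2$, each such $U$ accounts for at most $8\zeta$. Hence
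$$\nu_T(x_T)\ge1-3\zeta-8N\zeta\ge1-\delta.$$

Both $D$ and the distribution $D'$ of Lemma 3.1 dominate $(1-\epsilon/2)\nu$, which has mass at least $1-\epsilon$. □

For $k\le5$ we use the following consequence.

**Corollary 3.3.** *Conditions (ii) and (iii) hold if $\mathrm{ov}(\emptyset)\le\zeta^4\min(1,q^{4-k})/(8N^3)$.*

*Proof.* Fix a starting cell and one of the at most $N^3$ admissible three-step paths. Push a unit weight along the path using the coefficients of $W$. Each step multiplies the total weight by at most 2. A step with $|U\setminus T|\ge2$ gives each cell at most $2q^{-2}$ times the previous total weight. A step with $T\subsetneq U$ multiplies the largest weight by at most $2/q$. So every final weight is at most $8q^{-2}$. The values of $\mathrm{ov}$ on the final set sum to at most $q^{k-2}\mathrm{ov}(\emptyset)$. Hence $W^3\mathrm{ov}\le8N^3q^{k-4}\mathrm{ov}(\emptyset)$. □

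### 3.3 Testing Algorithm and its Analysis

For a probability vector $\pi$ on the cells of a $k$-set $S$, write $\chi_\pi=\sum_x\pi(x)(D_S(x)-1)^2$.

**Lemma 3.4 (Collision Test).** *Let $\pi$ be known, with $\max\pi\le\omega$, and let $0<\vartheta\le1$. With $O(\ell q^k\sqrt\omega/\vartheta)$ samples and error probability $e^{-\ell}$, one can accept when $\chi_\pi\le\vartheta$ and reject when $\chi_\pi>3\vartheta$.*

*Proof.* Let $p=C\sqrt\omega/\vartheta$ for a large constant $C$. Take two independent samples of size $\mathrm{Poisson}(pq^k)$, with cell counts $N_1(x)$ and $N_2(x)$. Put
$$X=\sum_x\pi(x)\big(N_1(x)/p-1\big)\big(N_2(x)/p-1\big).$$
Write $\varphi=D_S$ and $V=\sum\pi^2\varphi^2/p^2$. Then $\mathbf EX=\chi_\pi$. Since $\pi\varphi/p\le\sqrt V$ on each cell,
$$\operatorname{Var}X=V+2\sum\pi^2(\varphi-1)^2\varphi/p\le V+2\chi_\pi\sqrt V.$$
Also $V\le\omega(2+2\chi_\pi)/p^2\le4(\vartheta+\chi_\pi)^2/C^2$. By Chebyshev's inequality, $|X-\chi_\pi|\le(\vartheta+\chi_\pi)/4$ with probability at least $0.9$. Compare $X$ with $2\vartheta$, and take the majority of $O(\ell)$ repetitions. □

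Let $\ell=C_k\log(nq)$ for a large constant $C_k$, and let $r=\lceil\ell q^{2/3}\zeta^{-10}\rceil$. Put $\vartheta=\zeta^7/q$ if $k=5$, and $\vartheta=\zeta^7$ otherwise.

A *walk* along an admissible path $T_0\to T_1\to T_2\to T_3$ starts at a cell on $T_0$. Three times, it picks a point in the current cell and moves to the restriction of that point to the next set. It then picks a fourth, *final* point in the last cell. The *true walk* picks each point from $D$ conditioned on the current cell.

> **Walk-Test$(D,k,q,\epsilon)$**
>
> 1. Estimate the densities of all cells of size at most $k-2$ from $O(\ell q^{k-2}/\zeta^2)$ samples. **Reject** if some estimate differs from 1 by more than $\zeta/2$.
> 2. If $k\le5$, run the collision test on every $k$-set with $\pi$ uniform. **Accept** if all the tests accept, and otherwise **reject**.
> 3. If $k\ge6$, draw four batches of $4rq^{k-2}$ samples. The $i$th *pool* of a cell of size at most $k-2$ consists of the first $r$ points of batch $i$ in that cell. **Reject** if some pool is short.
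> 4. For every starting cell and admissible path, consider the walk that picks its $i$th point uniformly from the $i$th pool. For every $k$-set $S$, compute the law $\pi$ of the final point on $S$. **Reject** if $\max\pi>4000q^{-8/3}$ or if the collision test rejects $\pi$.
> 5. **Accept.**

Figure 1: The tester. All the collision tests share one fresh set of samples.

**Theorem 3.5.** *Walk-Test uses $(n/\epsilon)^{O_k(1)}q^{\alpha_k}\log q$ samples. With probability at least $0.9$, it accepts if all $k$-cells have density within $\sqrt\vartheta$ of 1, and it rejects if $D$ is $\epsilon$-far from $k$-wise uniform.*

*Proof.* The sample bound follows from Lemma 3.4, with $\omega=q^{-k}$ in step 2 and $\omega=O(q^{-8/3})$ in step 4. The running time is polynomial. Below we use $(nq)^{O(k)}$ events, each failing with probability $e^{-\Omega(\ell)}$, so we may assume that all of them hold.

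Step 1 passes in the first case and rejects if (i) fails. So assume (i), under which no pool is short. We regard each batch as a prefix of an infinite sequence. Then the pools of the different cells on a fixed set are independent samples from the conditional distributions.

*Completeness.* Every $\chi_\pi$ is at most $\vartheta$, so it remains to bound $\max\pi$ in step 4. Let $\omega_i$ be the largest probability of a cell after $i$ steps, so that $\omega_0=1$. Given the earlier pools, the probability of a cell at the next step is a sum of independent terms in $[0,\omega_i/r]$. By admissibility its mean is at most $\max(2q^{-2},2\omega_i/q)$. Fact 2.1 gives
$$\omega_{i+1}\le4q^{-2}+7\omega_iq^{-2/3},$$
so $\omega_3\le571q^{-2}$. The probability that the final point lies in a given $k$-cell has mean at most $2\omega_3q^{k-2}q^{-k}$. Fact 2.1 now gives $\max\pi\le7\omega_3q^{-2/3}\le4000q^{-8/3}$.

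*Soundness.* Suppose that the algorithm accepts, so that every tested $\chi_\pi$ is at most $3\vartheta$.

Let $k\le5$. Since $\varphi\le2\zeta^{-2}(\varphi-1)^2$ whenever $\varphi>1+\zeta$, we have $\mathrm{ov}(\emptyset)\le6N\zeta^{-2}\vartheta$. Corollary 3.3 and Theorem 3.2 apply.

Let $k\ge6$. Each walk of step 4 ends at an overloaded point with probability at most $3N\zeta^{-2}\vartheta=3N\zeta^5$. Replace the four choices of the true walk by pool choices one at a time, from first to last. Given the earlier pools, each replacement changes this probability by a centered sum of independent terms whose squared ranges add up to at most $1/r$. By Hoeffding's inequality the change is at most $\zeta^5$.

So every true walk ends at an overloaded point with probability at most $7N\zeta^5$. Started at the empty cell, its final point has law $D$, which gives (ii). By (i),
$$W^3\mathrm{ov}\le N^3(1+\zeta)^4\cdot7N\zeta^5\le\zeta^4.$$
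Theorem 3.2 shows that $D$ is $\epsilon$-close to $k$-wise uniform. □

## 4 Non-uniform k-wise Independence

We finish the proof of Theorem 1.1 by a reduction. It uses the fact that independent random maps on the coordinates preserve $k$-wise independence.

First resample each coordinate uniformly with probability $\epsilon/(4n)$. The resulting distribution $D_1$ is $\epsilon/4$-close to $D$, and all its marginal probabilities are at least $\epsilon/(4nq)$.

Let $Q=\lceil4nq/\epsilon\rceil$, and let $\vartheta$ be the parameter of Walk-Test for alphabet $[Q]$ and distance $\epsilon/4$. With probability at least $0.9$, empirical frequencies estimate all marginal probabilities of $D_1$ to relative error $\sqrt\vartheta/(8k)$. This takes $O_k(nq\log(nq)/(\epsilon\vartheta))$ samples, which is within the claimed bound.

For each coordinate, partition $[0,1)$ into intervals whose lengths are these estimates. Map a symbol to a uniform point of its interval, and record which of $Q$ equal subintervals of $[0,1)$ contains that point. This turns $D_1$ into a distribution $D_2$ on $[Q]^n$, on which we run Walk-Test.

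If $D$ is $k$-wise independent, then so is $D_2$, and its $k$-cells have density within $\sqrt\vartheta$ of 1. Theorem 3.5 shows that the test accepts.

Conversely, decode each subinterval to the symbol whose interval contains its left endpoint. This recovers the sample of $D_1$ except with probability $2nq/Q\le\epsilon/2$. Decoding takes a $k$-wise uniform distribution to a $k$-wise independent one. So if $D_2$ is $\epsilon/4$-close to $k$-wise uniform, then $D$ is $\epsilon$-close to $k$-wise independent. □

## 5 The Lower Bound

Fix $k\ge5$ and an integer $M\ge\max(2,1/\gamma)$. Put $t=k-2$ and $L=M(k-4)+1$. Let $q$ be a large prime with $q\equiv1\pmod t$. In this section constants may depend on $k$ and $M$, the notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log q$, and the parameters of Section 3 are no longer in force.

A symbol is a pair consisting of a *base* $z_i\in\mathbb F_q$ and a *label* $y_i$ of $O(\log\log q)$ bits. Label lengths vary with the coordinate, and we pad them with uniform bits at the end. The final alphabet has size $\tilde O(q)$. Densities, $\mu$ and (1) will refer to bases only.

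Let $Z$ be the least power of two that is at least $60L$. Set
$$h=10k\lceil\log_2q\rceil,\quad\lambda=h^{30},\quad b_0=\lceil\log_2(4h^4\lambda)\rceil,\quad b_{j+1}=2k(\log_2Z+kb_j),\quad G_j=\mathbb F_{2^{b_j}}.$$
Then choose $w$ so that $1/w$ is a multiple of $15Z$, is $\tilde O(1)$, and exceeds a sufficiently large constant power of $h|G_L|$. Put $\Lambda=\lfloor wq^{1/M}\rfloor$.

### 5.1 The Coordinates and the Tree

There is a set $S_0$ of $k$ coordinates, with labels of $b_0$ bits. The remaining coordinates form one *group* at level 1 and $\Lambda$ groups at each of the levels $2,\dots,L$. A group at level $j$ consists of:

- a *block* of $t$ coordinates, with labels of $\log_2Z+kb_j$ bits;
- $h^2$ *keys*, with labels in $G_j$, indexed by distinct elements of $G_j$.

Thus $n\le q^{1/M}$. Since $2t>k$, no $k$-set contains two blocks.

We read the XOR of the labels in a block as a *marker* of $\log_2Z$ bits, followed by a polynomial $f$ of degree less than $k$ over $G_j$. The *unmasked* label of a key $l$ in that group is $\tilde y_l=y_l+f(l)$.

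**The code.** Identify the coordinates with distinct elements of $\mathbb F_q^*$, so that every block is a coset of the $t$th roots of unity. Let $C\subseteq\mathbb F_q^n$ consist of the evaluations of polynomials of degree less than $k$. For $\sigma\in\mathbb F_q^{k-4}$, let $C_\sigma$ consist of those whose coefficients of $X^2,\dots,X^{t-1}$ are $\sigma$.

The *syndrome* of a base cell $z_T$ on a block is the same list of coefficients of its interpolating polynomial of degree less than $t$. Each syndrome is attained by $q^2$ cells, and these are uniform on any two coordinates. As in [16], $X^t$ is constant on a block, so the words of $C_\sigma$ have syndrome $\sigma$ on every block. Since $k$ values determine a word of $C$, we obtain:

(∗) *For every block $T$ and every pair $e$ of other coordinates, $C_\sigma$ projects bijectively onto the $q^4$ base cells on $T\cup e$ that have syndrome $\sigma$ on $T$.*

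**The tree.** Writing each of $k-4$ entries with $M$ digits in base $\lfloor q^{1/M}\rfloor$ gives $L-1$ digit places, which we number $2,\dots,L$. Give each pair $(\iota,a)$ with $1\le\iota\le1/(Zw)$ and $1\le a\le\Lambda$ its own nonzero digit. Let $d_j(\iota,a)\in\mathbb F_q^{k-4}$ have this digit in place $j$ and zeros elsewhere.

The tree alternates between *links* and *nodes*. A link consists of a group and an *address* $\sigma$. It has at most $1/(Zw)$ nodes, which are specified below.

There is one link at level 1, with address 0. Its parent is called the *root*. Node number $\iota$ of a link with level $j<L$ and address $\sigma$ has $\Lambda$ child links. The $a$th of them uses group $a$ of level $j+1$ and has address $\sigma+d_{j+1}(\iota,a)$. Distinct links have distinct addresses.

The *scope* of a link consists of $S_0$, its group, and the groups of its ancestors. It has $O(h^2)$ coordinates. A base point *lies in* a link if its syndrome on the link's block equals the address.

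For $j<L$, fix $R_{j,\iota}\in\mathbb F_q^n$ with syndrome $d_{j+1}(\iota,a)$ on block $a$ of level $j+1$, for every $a$, and with zeros outside these blocks. Put $R_{L,\iota}=0$. Node $\iota$ of a link with level $j$ and address $\sigma$ has $q^4$ *items*, one at each base point of $C_\sigma+R_{j,\iota}$. These items lie in that link, in the node's child links, and in no other link.

### 5.2 Labels and Checks

Given a base point, the *default* labels are uniform, conditioned on a nonzero marker in the block of every link in which the point lies.

Items are labeled differently. A node $v$ of a link with level $j$ and scope $J$ has a fixed $\mathbb F_2$-linear map $\Phi_v$ from $G_{j+1}$ to the labelings of $J$, and a fixed labeling $\phi_v$ of $J$. Each item $P$ has a *sign* $s_P\in\mathbb F_2$. It also has independent uniform *offsets* $\rho_{P,l}\in G_{j+1}$, one for each key $l$ of level $j+1$. Signs and offsets are fixed when the instance is drawn.

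A sample from $P$ is labeled as follows. Draw $\theta\in G_{j+1}$ uniformly. Label each block of level $j+1$ uniformly subject to having marker 0, and set
$$y_J=\Phi_v\theta+s_P\phi_v,\qquad\tilde y_l=\theta+\rho_{P,l}\quad\text{for the keys }l\text{ of level }j+1.\tag{4}$$
All other labels are default.

The root also has items, labeled by (4) with $j=0$ and $J=S_0$. Let $\beta$ be the XOR of the first label bits on $S_0$. At the root, $\Phi$ maps onto the labelings with $\beta=0$, and $\beta(\phi)=1$.

**Checks.** Consider a link with block $T$ and parent $v$. Its *checks* are the linear forms
$$\psi(\tilde y_l+\tilde y_{l'})\qquad\text{and}\qquad\psi\big(y_i+(\Phi_v\tilde y_l)_i\big).$$
Here $l\ne l'$ are keys of the link, $i$ is a coordinate of its scope outside its group, and $\psi$ is a nonzero $\mathbb F_2$-linear form.

Every $\Phi_v$ will be onto in each coordinate. So a check involves all the coordinates of $T\cup e$, where $e$ is $\{l,l'\}$ or $\{l,i\}$. This remains true after adding a linear function of the marker.

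By (4), a check $\chi$ takes a constant value $\chi(P)$ on each item $P$ of $v$. **Over the choice of the offsets, each single value $\chi(P)$ is a uniform bit, whatever $s_P$ is.**

**Nodes.** For a link of level $j$, fix a $2k$-wise uniform linear space $V$ of labelings of its scope, of dimension at most $b_{j+1}$. A Reed–Solomon code over the field with $2^{\log_2Z+kb_j}$ elements, with its symbols truncated, will do. Let $V_0\subseteq V$ be the subspace on which the link's marker is 0. There are two kinds of nodes.

- For a check $\chi$, a *$\chi$-node* has $\Phi_v$ onto $V_0\cap\ker\chi$, and $\phi_v\in V_0$ with $\chi(\phi_v)=1$. On its items, $\chi$ equals the sign.
- A *dummy* node has $\Phi_v$ onto $V_0$ and $\phi_v=0$. Its signs play no role.

A link of level at least 2 has one $\chi$-node for each check, and enough dummies to make $1/(Zw)-1$ nodes in all. Let $\chi$ be a check on $T\cup e$. By (∗), each item of the $\chi$-node shares its base cell on $T\cup e$ with exactly one item $P$ of the parent node. We call it a *child* of $P$, and give it the sign $\chi(P)+1$.

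**Lemma 5.1.** *Consider a nonzero linear form in the labels of at most $k$ coordinates. Conditioned on the base point, it is unbiased on an item unless one of the following holds:*

1. *It is a function of one marker.*
2. *It is a check $\chi$ of a link plus a function of that link's marker, and the item belongs to a $\chi$-node of the link or to the link's parent.*
3. *It is $\beta$, and the item belongs to the root.*

*Proof.* Suppose that the form is biased and involves a key of the next level. The masks $f(l)$ are $k$-wise independent, and a proper subset of a block is independent of $f$. So the form involves the whole block of that key, and at most two other coordinates. In particular it involves no key of another group at that level. Apart from a function of the marker, it is therefore a form in $\tilde y_l$ and one other label in which $\theta$ cancels. Such a form is a check.

Otherwise the form splits into independent parts on $J$, on the blocks outside $J$, and on single coordinates. Each nonzero part must be biased. The part on a single coordinate is never biased. The part on a block must be a function of its marker. The part on $J$ must vanish on the image of $\Phi_v$. At the root this makes it $\beta$. Elsewhere, since $V$ is $2k$-wise uniform, it lies in the span of the marker bits and the node's check, if the node has one. Each nonzero part thus involves at least $t$ coordinates, so there is only one. □

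### 5.3 The Yes and No Distributions

Let $T_1$ and $J_1$ be the block and the scope of the level-1 link. Put
$$\tau=\tfrac{15}4w\lambda q^{4-k}.$$
Declare each $u\in\mathbb F_q^{S_0}$ *planted* independently with probability $\tau$. A planted $u$ has four *slots*, each holding $1/(15w)$ root items.

Each root item has base $u$ on $S_0$. Independently of the other items, it receives a uniform base of syndrome 0 on $T_1$ and uniform bases on the level-1 keys. Outside $J_1$ its base is drawn uniformly anew for each sample. The expected number of root items is $\lambda q^4$.

The items in a slot share a sign. For each planted $u$, let $X$ be the sum of $(-1)^s$ over the four slot signs. We draw the signs and a number $Y$ as follows, with the signs uniform given $|X|$.

- **Yes:** $|X|=2$ and $Y=-X$.
- **No:** $|X|=0,2,4$ with probabilities $\frac12,\frac13,\frac16$, and $Y=-3\operatorname{sgn}X$.

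In both cases
$$\mathbf EX=\mathbf EY=0,\qquad\mathbf EX^2=4,\qquad\mathbf EXY=-4.\tag{5}$$

Let $\mathcal G$ be the event that both of the following hold.

- Every base cell on a $k$-set $S\subseteq J_1$ other than $S_0$ holds at most $2\lambda$ root items.
- Every base cell on $T_1\cup e\subseteq J_1$ with syndrome 0 holds $\lambda\pm h^{16}$ root items.

The expected counts are at most $\lambda$ and exactly $\lambda$, respectively. Each such $S$ has a coordinate outside $S_0$. A given planted $u$ has eleven items agreeing on such a coordinate with probability $\tilde O(q^{-10})$. So we may truncate the contribution of each $u$ to a cell at ten, and Chernoff's bound gives $\Pr[\mathcal G]=1-o(1)$. We define the distributions on $\mathcal G$.

Give each root item mass $2wq^{-k}$, and let $\nu$ be the resulting measure on base points. To even out its densities, define the *slack* $g(z)$ to be zero outside the level-1 link, and inside it
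$$g(z)=2wh^{21}-\sum_{\substack{e\subseteq J_1\setminus T_1\\|e|\le2}}\ \sum_{A\subseteq e}(-1)^{|e\setminus A|}\big(\nu_{T_1\cup A}(z)-2w\lambda\big).\tag{6}$$
The sum has $O(h^4)$ terms, each at most $2wh^{16}$ in absolute value. So $0\le g\le4wh^{21}$. By the degree-two case of (1), the measure $\nu+g\mu$ has density exactly $2w(\lambda+h^{21})$ on every cell on $T_1\cup e$ that lies in the link.

The level-1 link has $4\lambda$ $\chi$-nodes for each check $\chi$, and enough dummies to make $1/(Zw)-2(\lambda+h^{21})$ nodes in all. Consider a base cell in the link on the support of $\chi$. It holds $4\lambda$ items of $\chi$-nodes. We choose their signs, by a fixed rule that depends only on the right-hand side below, so that
$$\sum(-1)^{s}=-2\sum_{\text{root items }P\text{ in the cell}}(-1)^{\chi(P)}.\tag{7}$$
This is possible because the right-hand side is even and at most $4\lambda$ in absolute value.

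Let $\nu'$ be obtained from $\nu$ by resampling all bases outside $S_0$ uniformly, and put $\xi=\nu-\nu'+g\mu$. The distribution $D$ is the sum of five parts.

1. **Cosets.** For each $j\le L$ and $\iota\le1/(Zw)$, put mass $wq^{-k}$ on every base point of $C+R_{j,\iota}$. If the point is an item of a node with level $j$ and number $\iota$, label it as that item. Otherwise use default labels. The total mass is $L/Z\le1/60$.
2. **Root items.** Each slot has total mass $\frac2{15}q^{-k}$.
3. **Slack.** The base measure is $g\mu$. The labels on $T_1$ are uniform with marker 0, and the others are default.
4. **Free part.** Each $u$ receives mass $\frac6{15}q^{-k}$ if it is planted and $\frac{14}{15}q^{-k}$ otherwise, with uniform bases outside $S_0$. The labels are default, except that for planted $u$ the bit $\beta$ has $\mathbf E(-1)^\beta=Y/3$.
5. **Background.** The base measure is $(\frac1{15}-\frac LZ-\xi^{\le k})\mu$, with default labels.

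We must check that the background is nonnegative. Since $\xi$ is uniform outside $J_1$, we may take (1) over subsets of $J_1$, which leaves $O(h^{2k})$ terms. On $S_0$ the densities of $\nu$ and $\nu'$ cancel. For any other $A$ of size at most $k$, both $\nu_A$ and $\nu'_A=\nu_{A\cap S_0}$ are averages of densities of $\nu$ on $k$-sets other than $S_0$. So every term is $O(w\lambda)$, and $|\xi^{\le k}|\le1/20$ by the choice of $w$.

**Lemma 5.2.** *In both cases, $D$ is a distribution that is uniform on every $k$-set other than $S_0$. In the yes case it is $k$-wise uniform.*

*Proof.* Every coset of $C$ is $k$-wise uniform, and the free part has base measure $\frac{14}{15}\mu-\nu'$. So every base $k$-cell has density 1. It remains to show that, on each such cell, every nonzero linear form in its labels is unbiased.

Outside the items, the only biased forms are marker functions, and $\beta$ on the free part. With Lemma 5.1, this leaves three cases.

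*Markers.* Consider a base cell on $T\cup e$. If it lies in no link on $T$, the marker is uniform in every part. If it lies in a link, marker 0 is carried by the link's nodes and its parent, and at level 1 also by the slack. By (∗) and the node counts, these have total density exactly $1/Z$. Everything else has a uniform nonzero marker.

*Checks.* At levels 2 and above, the bias of a parent item is cancelled by its child, which has the same mass. At level 1 the biases cancel by (7).

*The form $\beta$.* Its bias at a planted $u$ is $\frac2{15}(X+Y)$, which is zero in the yes case. □

### 5.4 The No Distribution Is Far from k-wise Uniform

Fix a link with block $T$ and scope $J$. An *atom* of the link is the restriction to $J$ of a possible sample from an item of its parent. A *pair cell* is an assignment of bases and labels to $T\cup e$, for a pair $e\subseteq J\setminus T$.

**Lemma 5.3 (Rigidity).** *With probability $1-o(1)$, every link has the following two properties.*

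1. *If every pair cell of a point on $J$ contains an atom, then the point is an atom.*
2. *Every atom has a pair cell that contains no other atom.*

*Proof.* Condition on the bases and signs of the parent's items. Their offsets remain independent and uniform. Every base cell on $T\cup e$ holds at most $2\lambda$ of these items.

We work with unmasked key labels, so the labels on $T$ can be ignored and atoms are described by pairs $(P,\theta)$. Say that $(P,\theta)$ *matches* a point $x$ at $i\notin T$ if it agrees with $x$ at $i$ and in the base on $T$. Two descriptions with the same $P$ and different $\theta$ never match the same key.

Suppose that $x$ violates property 1. For each pair, choose a *witness* $(P,\theta)$ that matches both of its coordinates.

*Case A: some $(P,\theta)$ matches $h$ keys.* It fails to match some coordinate $i$. For each of the $h$ keys $l$, the witness of $\{l,i\}$ belongs to an item $P_l\ne P$, and its parameter is $\theta+\rho_{P,l}+\rho_{P_l,l}$. There are at most $q^6(2\lambda h^2)^h$ ways to choose $P$, $\theta$, $i$, $x_i$, the keys and the items $P_l$.

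For a fixed choice, the $h$ parameters are independent and uniform, even given any offsets at $i$. Each produces the required label at $i$ with probability at most $2^{-b_0}$. So this case has probability at most $q^62^{-h}$.

*Case B: no $(P,\theta)$ matches $h$ keys.* For each witness, take a spanning forest of the key pairs that it witnesses. This retains at least a $2/h$ fraction of all key pairs, so at least $F=h(h^2-1)$ of them. A retained pair gives an equation
$$\rho_{P,l}+\rho_{P,l'}=\tilde y_l+\tilde y_{l'},$$
whose right-hand side is determined by $x$. These equations are linearly independent.

There are at most $q^{2h^2}$ choices for the base of $x$ on $T$ and its symbols on the keys. There are at most $(2\lambda h^4)^F$ choices of $F$ pairs and their items. So this case has probability at most $q^{2h^2}2^{-F}\le q^{-h^2}$.

For property 2, fix $P$ and $h$ disjoint pairs of keys. Independently for each pair, the probability that another item in the same base cell has the same value of $\rho_l+\rho_{l'}$ is at most $1/2$. So some pair works for all the atoms of $P$, except with probability $2^{-h}$.

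There are at most $q^k$ links, each with at most $q^5$ parent items, and $2^{-h}\le q^{-10k}$. A union bound finishes the proof. □

Now fix any $k$-wise uniform distribution $D'$. The *deficit* of a measure $a$ on $J$ is
$$\mathrm{def}_J(a)=\max_E\big(a(E)-D'(E)\big),$$
where $E$ ranges over events determined by $J$. For a link $\mathcal L$ with scope $J$, let $\mathrm{def}(\mathcal L)$ be the deficit on $J$ of the total measure of the items of its nodes.

**Lemma 5.4 (Forcing).** *Let $\mathcal L$ satisfy Lemma 5.3, and let $a$ be the total measure of the items of its parent. Then*
$$\mathrm{def}_J(a)\le|J|^4\big(\mathrm{def}(\mathcal L)+\eta\big),$$
*where $\eta$ is the mass of the slack if $\mathcal L$ has level 1, and $\eta=0$ otherwise.*

*Proof.* Project all measures to $J$, and restrict them to the points that lie in the link and have marker 0 there. Let $b$ be the measure of the link's nodes, and put $r=(D'-b)_+$.

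By Lemma 5.2, $D'$ gives each pair cell the same mass as $a$, $b$ and the slack together. So $r$ gives each pair cell the same mass as $a+c$, where $c\ge0$ is the sum of $(b-D')_+$ and the slack. The mass of $c$ is $d=\mathrm{def}(\mathcal L)+\eta$.

By property 1, every point that is not an atom lies in a pair cell of $a$-mass zero. Hence these points have total $r$-mass at most $|J|^2d$.

The pair cell that property 2 provides for an atom $x$ has $r$-mass at least $a(x)$. So $a(x)-r(x)$ is at most the $r$-mass of the non-atoms in that cell. Every point lies in at most $|J|^2$ pair cells, and therefore $\sum_x(a(x)-r(x))_+\le|J|^4d$. The lemma follows because $r\le D'$. □

**Proposition 5.5.** *With probability $1-o(1)$, the no distribution is $\tilde\Omega(1)$-far from every $k$-wise uniform distribution.*

*Proof.* With probability $1-o(1)$, at least $\tau q^k/7$ planted cells have $|X|=4$. At each of them the root items put mass $\frac8{15}q^{-k}$ on one value of $\beta$, while $D'$ puts $\frac12q^{-k}$. So the root has deficit at least $\tau/210$.

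The slack has mass at most $4wh^{21}q^{4-k}=O(\tau h^{-9})$. Let $K=O(h^8)$ bound $|J|^4$ for all scopes. By Lemma 5.4, the level-1 link has deficit $\Omega(\tau/K)$.

Let $\mathcal L$ have level $j<L$, and fix a group $a$ of level $j+1$. The nodes of $\mathcal L$ have different syndromes on the block of $a$. So their supports are disjoint on the common scope $J^+$ of their $a$th child links. Hence
$$\mathrm{def}(\mathcal L)\le\sum_{v\in\mathcal L}\mathrm{def}_{J^+}(v)\le K\sum_{v\in\mathcal L}\mathrm{def}(a\text{th child link of }v).$$
Summing over $a$ shows that the total deficit grows by a factor of at least $\Lambda/K$ from each level to the next. At level $L$ it is at least
$$\Omega(\tau/K)\,(\Lambda/K)^{M(k-4)}=\tilde\Omega(1).$$

For each link $\mathcal L$ of level $L$, let $b_{\mathcal L}$ be the measure of its nodes and let $E_{\mathcal L}$ attain its deficit. Let $E$ be the union of these events. Since $D\ge\sum b_{\mathcal L}$,
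$$D(E)-D'(E)\ge\sum_{\mathcal L}\big(b_{\mathcal L}(E_{\mathcal L})-D'(E_{\mathcal L})\big)=\tilde\Omega(1).\qquad□$$

### 5.5 The Two Cases Are Indistinguishable

**Proposition 5.6.** *Let $q^{-2}\le p\le q^{-4/3}$. Draw a random instance and then $\mathrm{Poisson}(pq^k)$ samples from it. The laws of the sample in the yes and no cases are at statistical distance at most*
$$o(1)+\tilde O\Big(\sqrt{q^4p^3+q^{8-k}p^2}\Big).$$

*Proof.* Given the instance, the parts of $D$ and the individual items produce independent Poisson samples. We first draw a *script* that is independent of the instance. We then define a *report* for each $u\in\mathbb F_q^{S_0}$, show that the sample can be generated from the script and the reports, and compare the laws of the reports.

*The script.* For each non-root item, draw its number of samples, which is $\mathrm{Poisson}(wp)$. Working upward from level $L$, call an item *open* if it is sampled or has at least two open children. Every item has at most one parent and at most $\sqrt q$ children. So the items of one level are open independently. By induction each is open with probability at most $p+(2p\sqrt q)^2\le2p$.

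We generate the slack and the background by thinning. Their densities at a base point are given by (6) and (1), where every term is an average of densities of $\nu$ on $k$-sets other than $S_0$, or an average of values of $g$. Replace each average by its value at a uniformly random extension. This gives an unbiased estimate of the density that depends only on the numbers of root items in $\tilde O(1)$ base $k$-cells. On $\mathcal G$ the estimate lies in $[0,1]$, because our bounds were proved term by term.

For each of these two parts, the script contains $\mathrm{Poisson}(pq^k)$ uniform candidate points and their random extensions. A candidate will be kept with probability equal to its estimate. Call a base cell *probed* if some estimate uses it. Each cell is probed with probability $\tilde O(p)$.

*The reports.* Call a root item *touched* if it is sampled, or if it occurs in the equation (7) that sets the sign of an open level-1 item. The report of $u$ lists:

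- the values of $\beta$ on the free samples with base $u$ on $S_0$;
- the base, sign, offsets and number of samples of each touched root item at $u$;
- the bases of the root items at $u$ that lie in probed cells.

It does not otherwise say whether $u$ is planted.

If a non-root item is not open, then the samples from it and its descendants have a law that does not depend on its sign. This follows by induction from level $L$. The item itself has no samples, and the signs of its children that are not open are irrelevant by induction. It has at most one open child, and the sign of that child is a uniform bit.

So the samples from non-root items can be generated from the signs of the open level-1 items, which the reports determine. The reports also suffice to generate the root, slack, free and background samples. The remaining coset points do not depend on the instance.

Thus, on $\mathcal G$, one procedure generates the sample from the script and the reports in both cases. Given the script, and without conditioning on $\mathcal G$, the reports are independent. It suffices to compare their laws, at an additive cost of $o(1)$.

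*Comparing the reports.* At a planted $u$, let $f$ be the number of free samples and let $s$ be the number of slots that contain a touched item. These numbers do not depend on the signs or on $Y$.

By (5) and the symmetry among the slots, any two slot signs have the same joint law in the two cases. So do one slot sign and the bit $\beta$ of one free sample. Hence the conditional laws of the report agree when $f\le1$ and $f+s\le2$.

Let $\mathcal B$ be the event that $f+s\ge3$, or that $f=2$ and some item at $u$ lies in a probed cell. The only remaining possibility is that the report consists of exactly two free bits. This has probability at most $p^2$ at a planted $u$. At an unplanted $u$, each such report has probability $\Omega(p^2)$.

Apply the inequality $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,\ (a-b)^2/(a+b)\}$ to each possible report. The squared Hellinger distance between the two laws of the report is then
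$$O\big(\tau\Pr[\mathcal B\mid\text{script},\ u\text{ planted}]+\tau^2p^2\big).\tag{8}$$

We now average over the script. Examine the four slots in order. A slot is touched only if one of the following happens:

- one of its items is sampled;
- one of its items has the same base on $T_1$ as an item of an earlier slot;
- one of $\tilde O(1)$ level-1 items that have not yet been examined is open.

Given the past, this has probability $\tilde O(p+q^{-2})=\tilde O(p)$. So $\Pr[s\ge i]=\tilde O(p^i)$ for $i\le3$. Some item at $u$ lies in a probed cell with probability $\tilde O(p)$. The variable $f$ is independent of all these events, and $\Pr[f\ge i]\le p^i$. Hence $\Pr[\mathcal B\mid u\text{ planted}]=\tilde O(p^3)$.

Squared Hellinger distance is subadditive over independent variables. Summing (8) over the $q^k$ values of $u$ gives an expected total of $\tilde O(q^4p^3+q^{8-k}p^2)$. Statistical distance is at most a constant times Hellinger distance, and Jensen's inequality completes the proof. □

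*Proof of Theorem 1.2.* Take $p=q^{\alpha_k-k}/\log^cq$ for a large constant $c$. The power of $q$ here is $q^{-3/2}$ for $k=5$ and $q^{-4/3}$ for $k\ge6$, so the bound of Proposition 5.6 is $o(1)$. The Poisson sample has at least $pq^k/2$ points with probability $1-o(1)$. By Lemma 5.2 and Proposition 5.5, there is an $\epsilon=\tilde\Omega(1)$ for which no $\epsilon$-tester for $k$-wise uniformity uses only $pq^k/2$ samples.

Padding the labels with uniform bits preserves $k$-wise uniformity, distance and indistinguishability. The resulting alphabet size is within a polylogarithmic factor of $q$. This proves the first statement.

For the second, suppose that a no instance is $\epsilon'$-close to a $k$-wise independent distribution $D'$. The instance has uniform one-dimensional marginals by Lemma 5.2, so those of $D'$ are $\epsilon'$-close to uniform. Independent random maps on the coordinates can make them uniform while changing each coordinate with probability at most $\epsilon'$. The result is $k$-wise uniform and within $(n+1)\epsilon'$ of the instance. Hence $\epsilon'>\epsilon/(n+1)$. □
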